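# LOWER BOUNDS AND NEAR-OPTIMAL MESSAGE-PASSING SOLVERS FOR GRAPH NEURAL NETWORKS WITH EQUILIBRIUM STATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph equilibrium models obtain node features by minimizing a graph denoising objective. The USP and USP-VR solvers split the edges at random into $m$ subgraphs and aggregate one subgraph at a time. We study how far they can be improved among message-passing solvers whose choice of edges does not depend on the input features. Graphs are simple, with $n$ nodes and minimum degree at least $d\ge9$, and $\lambda\ge1/2$ bounds the weight norm. Whichever edges a solver chooses, the work of $q$ passes leaves relative squared error at least $(c/(d\log d))^{q+1}$ on some $d$-regular graph. For a random split the governing quantity is $\tau=1/d+\lambda/d^2$. A sufficiently small error $\varepsilon$ requires, in the worst case,
$$\Omega\Big(\Big(\sqrt\lambda+\frac{m}{\log(1+\tau^{-1/2})}\Big)\log\frac1\varepsilon\Big)$$
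subgraph aggregations. We give a solver that attains this bound within a factor $O(\log(mn))$, and within a constant factor when $\log(mn)\le\min\{d/m,d^{1/3}\}$. In that range, the term $\sqrt{m\lambda}$ of optimal general finite-sum methods drops to $\sqrt\lambda$.

## 1 INTRODUCTION

Implicit and unfolded graph neural networks (Gu et al., 2020; Yang et al., 2021) aggregate over a graph until the node features reach an equilibrium. On dense graphs these aggregations dominate the cost. The paper we cite as [USP] reduces this cost by splitting the edges at random into $m$ parts, which turns the equilibrium problem into a finite sum. It states an $O(1/t)$ rate for a stochastic proximal solver, USP, and a linear rate for its variance-reduced variant, USP-VR.

These results leave open how good the linear rate can be, and whether a better choice of subgraphs would help. General finite-sum theory settles neither question. Its hard instances have adversarial components, whereas the components here are random pieces of one graph. Counting hops is also insufficient, since $m$ subgraph aggregations can move information $m$ hops for the price of one pass over the edges.

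We answer both questions for message-passing solvers whose schedule is independent of the input features. The lower bounds count the paths that a schedule fails to traverse in order. The upper bound uses the fact that one random-walk step in a simple graph spreads over at least $d$ nodes.

**Our Contributions.** In the setting of Section 3.1, we prove the following.

- **A limit for every edge selection rule.** In the worst case, the squared error cannot shrink faster than a factor $c/(d\log d)$ per pass. This holds under the weight normalization of [USP], even with unlimited messages and local computation.
- **A limit for the random split.** When $\tau\le1$, the factor becomes $c\tau/\log(e/\tau)$. When $\tau\ge1$, each constant-factor reduction takes $\Omega(\sqrt\tau)$ passes on average.
- **Matching solvers.** At high accuracy, the random-split bound is attained within $O(\log(mn))$, and within a constant when $\log(mn)\le\min\{d/m,d^{1/3}\}$. Corollary 1 also gives regimes in which the leading constants match.

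## 2 RELATED WORKS

### 2.1 Finite-Sum Optimization

USP-VR is based on Prox-SVRG (Xiao & Zhang, 2014). For $m$ smooth convex components with condition number $\kappa$, the best general gradient complexity is
$$m+\Big(\frac{m}{1+\log_+(m/\kappa)}+\sqrt{m\kappa}\Big)\log\frac1\varepsilon \tag{1}$$
up to constants (Allen-Zhu, 2017; Hannah et al., 2018). Hannah et al. prove it optimal for a broad class of oblivious methods. Lan & Zhou (2018) and Woodworth & Srebro (2016) give related lower bounds. Eqn (1) is the closest earlier result. We show that random edge splits of simple graphs can be strictly easier.

Our solver combines known tools: FISTA (Beck & Teboulle, 2009), variance reduction with an inexact preconditioner (Liu et al., 2019), and correction of a subsampled problem by a full gradient (Shamir et al., 2014). Removing logarithmic losses through unbiased proximal points is due to Carmon et al. (2022), building on Asi et al. (2021).

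### 2.2 Message Passing and Graph Sparsification

Chain arguments for round complexity are classical (Nesterov, 2004; Scaman et al., 2017), and our $\sqrt\lambda$ lower bound is an instance of them. Our bounds on passes instead count time-respecting paths, in the sense of Kempe et al. (2000).

Spectral sparsifiers (Spielman & Srivastava, 2011; Batson et al., 2012) yield fast solvers when edges may be selected and reweighted. We use them only to show that Proposition 1 is tight. A uniform sample is generally not a sparsifier, since it misses bridges. Edges of large effective resistance likewise weaken the guarantee for accelerated gossip (Even et al., 2021). Our Lemma 3 uses a regularized form of a resistance estimate of von Luxburg et al. (2014).

## 3 GRAPH EQUILIBRIUM MODELS UNDER A BUDGET OF AGGREGATIONS

### 3.1 Preliminaries and Settings

The graph is simple, with $n$ nodes, edge set $\mathcal E$, and degrees $d_v\ge d\ge9$. Its normalized Laplacian is
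$$\tilde A=I-D^{-1/2}AD^{-1/2}=\sum_{e\in\mathcal E}a_ea_e^\top,\qquad a_{uv}=\frac{e_u}{\sqrt{d_u}}-\frac{e_v}{\sqrt{d_v}}.$$
Let $\|WW^\top\|_2\le\lambda$, where $\lambda\ge1/2$. The normalization of [USP] allows $\|WW^\top\|_2=1/2$ and is covered by $\lambda=1$. Define operators $PZ=\tilde AZWW^\top$ and $H=I+P$, and write $\|Z\|_H^2=\langle Z,HZ\rangle$. For an input injection $B\in\mathbb R^{n\times h}$, the equilibrium is
$$Z^*=\arg\min_Z\ \tfrac12\|Z\|_H^2-\langle B,Z\rangle+f(Z).\tag{2}$$
This is the objective of [USP] up to an additive constant. The function $f$ is closed, proper, convex and separable over nodes, and proximal maps of its positive multiples are available. ReLU corresponds to the constraint $Z\ge0$.

**Solvers.** In each round some edges are *active*. The endpoints of an active edge may exchange everything they knew before that round. Initially a node knows its own row of $B$, together with the graph, $W$, $f$ and all random choices. At the end it outputs its row of $Z$. The schedule of active edges may depend on everything except $B$. We consider two classes with budget $T$.

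- For a **split solver**, each edge independently receives a uniform label in $[m]=\{1,\dots,m\}$. Each of at most $T$ rounds activates one label class, and the choice may depend on the labels. USP and USP-VR with fixed iteration counts are split solvers, with a full aggregation taking $m$ rounds.
- A **free solver** activates arbitrary edges, using at most $T$ rounds and at most $T|\mathcal E|/m$ activations in total.

We call $q=T/m$ the number of *passes*. A solver is *$\varepsilon$-accurate* if
$$\mathbb E\|Z-Z^*\|_H^2\le\varepsilon^2\|Z^*\|_H^2\quad\text{for every }B.$$
The expectation is over the solver's own randomness, with the split fixed. The $H$-norm is within a factor $\sqrt{1+2\lambda}$ of the Frobenius norm.

Logarithms are natural, $c,C>0$ are absolute constants that may change between occurrences, and
$$\tau=\frac1d+\frac{\lambda}{d^2},\qquad \ell=\log(mn).$$
All lower bounds use $h=1$ and hold both for $f=0$ and for ReLU.

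### 3.2 Lower Bounds for Every Choice of Subgraphs

We first let the solver choose its edges.

**Proposition 1.** *Let $d\ge9$, $\lambda\ge1/2$ and $m,T\ge1$.*

*(a) There is a $d$-regular graph on which, with $W^2=1/2$, every $\varepsilon$-accurate free solver with budget $T$ satisfies*
$$\varepsilon^2\ge\Big(\frac{c}{d\log d}\Big)^{q+1}.$$

*(b) There is a graph with minimum degree $d$ and $O(d(T+\sqrt\lambda))$ nodes on which, with $W^2=\lambda$, every $\varepsilon$-accurate $T$-round solver satisfies $\varepsilon^2\ge c\,e^{-6T/\sqrt\lambda}$. This holds even if all edges are always active.*

The proof is in Appendix A. Part (a) holds on every $d$-regular graph of girth at least $2T+3$, so its graphs are exponentially large in $T$. A schedule may carry some inputs $T$ hops. The proof shows that it must still miss many inputs at a distance whose average over nodes is at most about $q+1$.

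### 3.3 Lower Bounds for the Random Split

A random split treats a bridge like any other edge. Exploiting this gives smaller hard graphs, and a stronger bound when $\lambda\gg d$.

**Proposition 2.** *Let $d\ge9$, $\lambda\ge1/2$ and $m,T\ge1$. There is a simple graph of minimum degree $d$ with the following property for $W^2=\lambda$. With probability at least $0.99$ over the split, every $\varepsilon$-accurate split solver with budget $T$ satisfies*
$$\varepsilon^2\ge\begin{cases}\big(c\tau/\log(e/\tau)\big)^{q+1},&\tau\le1,\\ c\,e^{-36q/\sqrt\tau},&\tau\ge1.\end{cases}$$
*The graph has at most $(dmT)^C(e/\tau)^{Cq}$ nodes in the first case and at most $(dm\lambda T)^C$ in the second.*

Appendix B gives the proof, which uses trees with a clique attached to every node. It also shows that if parallel edges are allowed and $\lambda\ge d$, the second bound holds with $\lambda/d$ in place of $\tau$. The denominator $d^2$ is therefore specific to simple graphs.

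### 3.4 Solve Graph Equilibrium Models at the Matching Rate

For a positive definite operator $K$, a *$K$-problem* asks for the minimizer $x^*$ of $\frac12\|x\|_K^2-\langle\beta,x\rangle+f(x)$. A *halving routine* for $K$ takes any $\beta$, any starting point $x_0$ and any positive multiple of $f$. It returns $x$ with
$$\mathbb E\|x-x^*\|_K^2\le\tfrac14\|x_0-x^*\|_K^2.$$
Algorithm 1 builds such a routine for $K$ from one for a preconditioner $Q$.

**Algorithm 1** Halving routine with unbiased proximal steps.

> **Input:** $\beta$, $x_0$, operators with $4K\preceq Q\preceq\kappa K$, and a halving routine for $Q$.
>
> Set $N=\lceil6\sqrt\kappa\rceil$ and $\hat x_0=w_0=x_0$. For $k=1,\dots,N$:
> 1. Set $t_k=(k+1)/2$ and $y_k=(w_{k-1}+(t_k-1)\hat x_{k-1})/t_k$.
> 2. Form an exact or variance-reduced gradient $v_k=Ky_k-\beta+\zeta_k$.
> 3. Starting from $y_k$, use Lemma 4 to obtain an unbiased estimate $\hat x_k$ of $x_k=\arg\min_x\langle v_k,x\rangle+\frac12\|x-y_k\|_Q^2+f(x)$.
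> 4. Set $w_k=w_{k-1}+t_k(\hat x_k-y_k)$.
>
> **Output:** $\hat x_N$.

We nest this routine three times. From outermost to innermost, the identity term has coefficient $1$, $1+\lambda/d^2$ and $1+\lambda/d$. At the last value a few random subgraphs approximate the whole operator, so the innermost loop aggregates only those.

**Proposition 3.** *Consider any graph as in Section 3.1. Let $\varepsilon\le1/2$, $g=\lceil m\ell/d\rceil$ and $\Lambda=\log(1/(\ell\tau))$. Each of (a) and (b) holds with probability at least $0.99$ over the split, simultaneously for all admissible $W$ and $f$.*

*(a) There is an $\varepsilon$-accurate split solver with $T\le C(m+g\sqrt\lambda)\log(1/\varepsilon)$.*

*(b) If $\Lambda\ge C$, there is one with*
$$T\le\Big(1+\frac{C\log\Lambda}{\Lambda}\Big)\big(m+Cg\sqrt\lambda\,\Lambda\big)\Big(1+\frac{2\log(1/\varepsilon)}{\Lambda}\Big).$$

*(c) If $m\le d$, statements (a) and (b) hold for free solvers with $g=1$ and $\Lambda=\log d$, for every $n$.*

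The proof is in Appendix C. The split solvers use only subgraph aggregations, row-wise linear operations and proximal maps, as USP-VR does. Part (c) uses precomputed sparsifiers, whose construction is not charged.

## 4 OPTIMAL COMPLEXITY AND COMPARISONS

Fix $d,\lambda,m,\varepsilon$. Let $T_{\rm free}$ be the least budget that gives an $\varepsilon$-accurate free solver on every instance. Let $T_{\rm split}$ be the corresponding budget for split solvers on instances with at most $n$ nodes, with probability at least $0.99$ over the split.

**Corollary 1.** *Assume $\varepsilon\le d^{-C}$ and $n\ge(dm\lambda/\varepsilon)^C$, and put*
$$\Phi=\Big(\sqrt\lambda+\frac{m}{\log(1+\tau^{-1/2})}\Big)\log\frac1\varepsilon.$$

*(a) We have $c\Phi\le T_{\rm split}\le C\ell\Phi$. If $\ell\le\min\{d/m,d^{1/3}\}$, then $T_{\rm split}=\Theta(\Phi)$.*

*(b) If $m\le d$, then $T_{\rm free}=\Theta\big((\sqrt\lambda+m/\log d)\log(1/\varepsilon)\big)$.*

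*(c) Let $d\to\infty$ and $\log(1/\varepsilon)/\log d\to\infty$. If $m\le d$ and $\sqrt\lambda\log d=o(m)$, then*
$$T_{\rm free}=(2+o(1))\,\frac{m\log(1/\varepsilon)}{\log d}.$$
*In the same limit, if $\tau\to0$, $\ell=\tau^{-o(1)}$ and $\sqrt\lambda\log(1/\tau)=o(m)$, then*
$$T_{\rm split}=(2+o(1))\,\frac{m\log(1/\varepsilon)}{\log(1/\tau)}.$$

The deduction is in Appendix D.

**Comparison with USP-VR.** The contraction factor in Proposition 2 of [USP] is at least $8\eta+1/(\eta m_2)\ge\sqrt{32/m_2}$ for a stage of $m+m_2$ aggregations. For $m\ge2$, it therefore certifies at best $m^{-1/2}$ per pass. For $\lambda\le1$ and under the conditions of Corollary 1(c), the optimal factor is $d^{-1+o(1)}$, however $m$ varies within those conditions.

**Comparison between edge selection rules.** Where both parts of Corollary 1(c) apply, the random split has the optimal leading constant for $\lambda\le d$. For $\lambda=d^a$ with $1<a<2$, it needs $1/(2-a)+o(1)$ times as many passes as the best selection rule.

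**Comparison with finite-sum methods.** Table 1 lists the coefficient of $\log(1/\varepsilon)$. At $\lambda=m^2$, for example, our solver halves the error in $O(1)$ passes, while Eqn (1) gives order $\sqrt m$.

Table 1: Subgraph aggregations, up to constants, when $\ell\le\min\{d/m,d^{1/3}\}$.

| Solver | Coefficient of $\log(1/\varepsilon)$ |
|---|---|
| Accelerated full-graph solver | $m\sqrt\lambda$ |
| Prox-SVRG with standard tuning | $m+\lambda$ |
| Best general finite-sum bound | $m/(1+\log_+(m/\lambda))+\sqrt{m\lambda}$ |
| This paper, upper and lower bound | $m/\log(1+\tau^{-1/2})+\sqrt\lambda$ |

## 5 CONCLUSIONS

For message passing with feature-independent schedules, we have determined the high-accuracy cost of a random edge split within a factor $O(\log(mn))$. The bounds match up to constants when $\log(mn)\le\min\{d/m,d^{1/3}\}$, and the remaining logarithmic gap is open. The lower bounds do not cover feature-dependent schedules or communication outside the graph. The constants in our solver are large, and we make no claim about its practical speed.

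## REFERENCES

[USP] Anonymous. Unbiased stochastic proximal solver for graph neural networks with equilibrium states. Double-blind submission.

Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*, 2017.

H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.

J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2009.

Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. RECAPP: Crafting a more efficient Catalyst for convex optimization. *ICML*, 2022.

P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle*, 1963.

M. Even et al. Continuized accelerations of deterministic and stochastic gradient descents, and of gossip algorithms. *NeurIPS*, 2021.

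F. Gu, H. Chang, W. Zhu, S. Sojoudi, and L. El Ghaoui. Implicit graph neural networks. *NeurIPS*, 2020.

R. Hannah, Y. Liu, D. O'Connor, and W. Yin. Breaking the span assumption yields fast finite-sum minimization. *NeurIPS*, 2018.

D. Kempe, J. Kleinberg, and A. Kumar. Connectivity and inference problems for temporal networks. *STOC*, 2000.

G. Lan and Y. Zhou. An optimal randomized incremental gradient method. *Math. Program.*, 2018.

Y. Liu, F. Feng, and W. Yin. Acceleration of SVRG and Katyusha X by inexact preconditioning. *ICML*, 2019.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.

O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

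D. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

U. von Luxburg, A. Radl, and M. Hein. Hitting and commute times in large random neighborhood graphs. *JMLR*, 2014.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

L. Xiao and T. Zhang. A proximal stochastic gradient method with progressive variance reduction. *SIAM J. Optim.*, 2014.

Y. Yang et al. Graph neural networks inspired by classical iterative algorithms. *ICML*, 2021.

## A PROOFS FOR PROPOSITION 1

A walk is *traversed by time $t$* if its successive edges are active in strictly increasing rounds, all at most $t$. A node $u$ *reaches* $v$ if some walk from $u$ to $v$, possibly empty, is traversed by time $T$. Deleting loops shows that the walk may be taken to be a path.

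Once the random choices are fixed, the output at $v$ depends on $B$ only through the nodes that reach $v$. Our inputs are nonnegative and $H^{-1}$ has nonnegative entries. Hence $Z^*=H^{-1}B$ both for $f=0$ and for ReLU.

The main step is the following combinatorial lemma.

**Lemma 1.** *Consider a $T$-round schedule with at most $q|\mathcal E|$ activations on a $d$-regular graph of girth at least $2T+3$. Let $1\le j<d/2$ be an integer. There are integers $0\le k_v\le T$ with*
$$\frac1n\sum_vk_v\le\frac{q}{1-2j/d}$$
*such that, for every $v$, at least $j^{k_v+1}$ nodes at distance $k_v+1$ do not reach $v$.*

*Proof.* Put $t_v(0)=0$. For $i\ge1$, say that a neighbor $u$ has *delivered level $i-1$* to $v$ by time $t$ if $uv$ is active in a round in $(t_u(i-1),t]$. Let $t_v(i)$ be the first time by which all but at most $j$ neighbors have done so, or $\infty$ if there is no such time. Induction gives $t_v(i)\ge t_v(i-1)$ and $t_v(i)\ge i$. Define $k_v=\max\{i:t_v(i)\le T\}$ and $V_i=\{v:k_v\ge i\}$.

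We first count activations. For $e=uv$, let $t_e(i)=\min\{t_u(i),t_v(i)\}$. Fix $i\ge1$. At least $d|V_i|/2$ edges have $t_e(i)\le T$. Assign each of them to an endpoint $v\in V_i$ that attains the minimum. For all but at most $j$ of the edges assigned to $v$, the other endpoint $u$ has delivered level $i-1$ by time $t_v(i)$. Such an edge is active in
$$(t_u(i-1),t_v(i)]\subseteq(t_e(i-1),t_e(i)].$$
For a fixed edge, the intervals on the right are disjoint as $i$ varies. Therefore
$$\frac{qnd}{2}\ge\Big(\frac d2-j\Big)\sum_{i\ge1}|V_i|=\Big(\frac d2-j\Big)\sum_vk_v.$$

Next we count missed walks. Let $i\ge1$ and $0\le t\le T$ with $t<t_v(i)$, and let $w$ be any neighbor of $v$. We claim that at least $j^i$ non-backtracking walks of length $i$ end at $v$, do not enter it from $w$, and are not traversed by time $t$.

At least $j$ neighbors $u\ne w$ have not delivered level $i-1$ by time $t$. For $i=1$ their edges have not yet been active, which proves the claim. For $i\ge2$, every activation of such an edge $uv$ up to time $t$ occurs no later than $t_u(i-1)$. A traversal ending with $uv$ must therefore arrive at $u$ by time
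$$t'=\min\{t,\ t_u(i-1)-1\}<t_u(i-1).$$
Apply the induction hypothesis to $u$ and $t'$, excluding the neighbor $v$, and append $uv$ to the resulting $j^{i-1}$ walks. This proves the claim.

Finally take $i=k_v+1\le T+1$ and $t=T$. By the girth assumption, these walks are shortest paths with distinct starting nodes, and no other path of length at most $T$ joins those nodes to $v$. None of the starting nodes reaches $v$. □

*Proof of (a).* Regular graphs of any degree $d\ge3$ and arbitrarily large girth exist (Erdős & Sachs, 1963). Take one as in Lemma 1. With $W^2=1/2$,
$$H^{-1}=\frac23\sum_{i\ge0}\Big(\frac A{3d}\Big)^i,\qquad\text{so}\qquad (H^{-1})_{vu}\ge\frac23(3d)^{-\operatorname{dist}(u,v)}.$$
Let the entries of $B$ be independent and uniform on $\{0,1\}$. Then $\mathbb E\|Z^*\|_H^2\le\mathbb E\|B\|^2=n/2$. Fix the solver's random choices. Conditioning on the inputs that reach $v$ gives
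$$\mathbb E_B(Z_v-Z_v^*)^2\ge\frac14\sum_{u\text{ not reaching }v}(H^{-1})_{vu}^2\ge\frac19\Big(\frac j{9d^2}\Big)^{k_v+1}.$$
Sum over $v$, apply Jensen's inequality, and average over the solver's choices. Since $H\succeq I$,
$$\varepsilon^2\ge\frac29\Big(\frac j{9d^2}\Big)^{1+q/(1-2j/d)}.$$
Choose $j=\lfloor d/(4\log d)\rfloor\ge1$. Then $j/(9d^2)\ge1/(72d\log d)$ and $(1-2j/d)^{-1}\le1+1/\log d$. The quantity $(72d\log d)^{1/\log d}$ is bounded, and (a) follows. □

The remaining lower bounds share one estimate. On a rooted tree with weights $\mu_v\in[\mu,8\mu]$, define
$$\Psi(x)=\sum_v\mu_vx_v^2+\sum_{uv}(x_u-x_v)^2.$$
Let $x^*$ minimize $\Psi$ subject to $x_{\rm root}=1$. For a node set $U$, put $\operatorname{mass}(U)=\mu\sum_{v\in U}(x_v^*)^2/\Psi(x^*)$.

**Lemma 2.** *(i) Let $\mu\ge1$ and $r=\lceil\mu\rceil$, and take the complete $r$-ary tree of depth $k\ge1$. If $U$ contains a fraction $\phi$ of the depth-$k$ nodes, then $\operatorname{mass}(U)\ge\frac\phi{10}(121\mu)^{-k}$.*

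*(ii) Let $\mu\le2$ and $R=\lceil\mu^{-1/2}\rceil$, and take the path $0,\dots,k+R$ rooted at $0$. Then $\operatorname{mass}(\{k,\dots,k+R\})\ge c\,e^{-6k\sqrt\mu}$.*

*Proof.* Replacing $x$ by $|x|$ does not increase $\Psi$, so $x^*\ge0$. At every nonroot node,
$$(\mu_v+\deg v)\,x_v^*=\sum_{u\sim v}x_u^*.$$

For (i), each value is at least its parent's value divided by $8\mu+r+1\le11\mu$. Testing with the indicator of the root gives $\Psi(x^*)\le8\mu+r\le10\mu$. There are $r^k\ge\mu^k$ nodes at depth $k$, which proves (i).

For (ii), choose $\theta\in(0,1)$ with $\theta+\theta^{-1}=2+8\mu$. The inequality $2\cosh a-2\ge a^2$ gives $\theta\ge e^{-3\sqrt\mu}$. We show $x_i^*\ge\theta x_{i-1}^*$ by backward induction. At the last node it follows from $1+8\mu\le\theta^{-1}$. At an earlier node,
$$x_{i-1}^*=(2+\mu_i)x_i^*-x_{i+1}^*\le(2+8\mu-\theta)x_i^*=x_i^*/\theta.$$
Testing with $x_i=(1-i/R)_+$ gives $\Psi(x^*)\le8\mu R+1/R\le9\mu R$. The mass is thus at least $\frac19e^{-6(k+R)\sqrt\mu}$, and $R\sqrt\mu\le3$. □

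We use two further observations. First, for $W^2=\lambda$ and $x=D^{-1/2}Z$,
$$\|Z\|_H^2=\sum_vd_vx_v^2+\lambda\sum_{uv\in\mathcal E}(x_u-x_v)^2.\tag{3}$$
Second, an accurate solver outputs zero almost surely when $B=0$. On any other input, it therefore outputs zero at every node not reached from the support of $B$.

*Proof of (b).* Put $\mu=1/\lambda$ and $k=T+1$. Replace each node of the path in Lemma 2(ii) by $d$ nodes, and join consecutive groups completely. On vectors that are constant on groups, Eqn (3) equals $\lambda d^2\Psi$ with $\mu_i\in\{\mu,2\mu\}$.

Let $B$ be a positive constant on group $0$ and zero elsewhere. By symmetry, a suitable constant makes the equilibrium correspond to $x^*$. Groups $k,\dots,k+R$ are not reached, so $\varepsilon^2$ is at least their mass. Lemma 2(ii) and $\sqrt\mu\le\sqrt2$ finish the proof. □

## B PROOFS FOR PROPOSITION 2

*Proof.* **The graph.** Put $\mu=1/\tau<d$. Take the tree in Lemma 2(i) if $\tau\le1$, and the path in Lemma 2(ii) if $\tau\ge1$. The integer $k$ is chosen below. Call the tree nodes *hubs*. Give each hub $d$ private nodes that form a clique with it. Private nodes have degree $d$, and hubs have degree at most $3d$.

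Fix the hub values and minimize Eqn (3) over the private nodes. By symmetry, the private nodes of a hub $v$ share a value $y$, and they contribute
$$\min_y\ d\big(dy^2+\lambda(x_v-y)^2\big)=\frac{\lambda d^2}{d+\lambda}\,x_v^2=\lambda\mu x_v^2.$$
The reduced energy is therefore $\lambda\Psi$, with
$$\mu\le\mu_v=\mu+\frac{d_v}\lambda\le\mu\Big(1+\frac3\lambda+\frac3d\Big)\le8\mu.$$
Put a positive input at the root, scaled so that its equilibrium value is $x_{\rm root}=1$. The hub values are then $x^*$, and $\|Z^*\|_H^2=\lambda\Psi(x^*)$. Apply the same minimization to the error $Z-Z^*$. It shows that outputting zero on a set $U$ of hubs causes relative squared error at least $\operatorname{mass}(U)$.

The final graph consists of $M$ disjoint copies with the same input. Its relative squared error is the average over the copies.

**One schedule.** After padding, a schedule is a word in $[m]^T$. A hub at depth $k$ is reached from its root exactly when the labels along its path form a subsequence of this word. We find a lower bound $\pi$, valid for every fixed word, on the probability that they do not.

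If $\tau\le1$, put $\gamma=1/\log(e\mu)\le1$ and $k=\lceil(1+\gamma)q\rceil$. Extend the word by repeating $1,\dots,m$, and match the labels greedily. From any position, the waiting times for the $m$ letters are distinct positive integers. Conditionally on the earlier labels, the next wait thus exceeds $T/k$ with probability at least $1-q/k\ge\gamma/2$. If all $k$ waits do so, the match ends after time $T$. We may take $\pi=(\gamma/2)^k$.

If $\tau\ge1$, put $k=\lceil6q\rceil$. The labels form a subsequence with probability at most $\binom Tk m^{-k}\le(eq/k)^k<1/2$. We may take $\pi=1/2$.

**All schedules.** For a fixed word, the fractions of unreached depth-$k$ hubs in the $M$ copies are independent, lie in $[0,1]$, and have mean at least $\pi$. By the Chernoff bound, their average is below $\pi/2$ with probability at most $e^{-M\pi/8}$. Take $M=\lceil8(T\log m+5)/\pi\rceil$. With probability at least $1-e^{-5}>0.99$, the average is at least $\pi/2$ for all $m^T$ words at once.

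On this event, Lemma 2(i) gives, for $\tau\le1$,
$$\varepsilon^2\ge\frac1{20}\Big(\frac\gamma{242\mu}\Big)^{(1+\gamma)q+1}\ge\Big(\frac{c\gamma}\mu\Big)^{q+1},$$
because $(242\mu/\gamma)^\gamma$ is bounded. For $\tau\ge1$, Lemma 2(ii) gives $\varepsilon^2\ge ce^{-36q\sqrt\mu}$. The numbers of nodes are at most $M(d+1)(k+1)r^k$ and $M(d+1)(k+R+1)$, respectively, which yields the stated sizes. □

**Parallel edges.** Let $\lambda\ge d$ and use the path with $\mu=d/\lambda$. Replace each clique by one private node joined to its hub by $d$ parallel edges. That node contributes $d\lambda x_v^2/(1+\lambda)$, so $\mu_v\in[\mu,3\mu]$. The rest of the proof is unchanged and gives $\varepsilon^2\ge ce^{-36q\sqrt{d/\lambda}}$.

## C PROOFS FOR PROPOSITION 3

For nonempty $S\subseteq[m]$, define
$$\tilde A_S=\frac m{|S|}\sum_{e:\ \mathrm{label}(e)\in S}a_ea_e^\top,\qquad P_SZ=\tilde A_SZWW^\top.$$
A product with $P_S$ takes $|S|$ rounds. We begin with four lemmas.

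**Lemma 3.** *Let $s\ge1$ and $0<\eta<1$. Suppose that $S=[m]$ or*
$$\frac{|S|}m\ge\frac{96\ell}{\eta^2}\Big(\frac1d+\frac\lambda{sd^2}\Big).$$
*With probability at least $1-1/(500m)$, for all admissible $W$,*
$$(1-\eta)(sI+P)\preceq sI+P_S\preceq(1+\eta)(sI+P).$$

*Proof.* The case $S=[m]$ is immediate. Put $\alpha=s/\lambda$ and $\bar A=I-\tilde A$. Since the graph is simple,
$$\|\bar Ae_u\|^2=\sum_{w\sim u}\frac1{d_ud_w}\le\frac1d.$$
The columns of $\bar A$ are nonnegative, so $\|\bar Aa_e\|^2\le2/d^2$. Also $\|a_e\|^2\le2/d$. For $\nu\in[-1,1]$, considering $\nu\le1/2$ and $\nu>1/2$ separately gives $(1-\nu+\alpha)^{-1}\le2+4\nu^2/\alpha$. Hence $u_e=(\tilde A+\alpha I)^{-1/2}a_e$ satisfies
$$\|u_e\|^2\le\frac4d+\frac8{\alpha d^2}\le L:=8\Big(\frac1d+\frac\lambda{sd^2}\Big).$$

We use the matrix Bernstein inequality (Tropp, 2012). For independent, centered, symmetric $n\times n$ matrices with $\|X_e\|\le R$ and $\|\sum_e\mathbb EX_e^2\|\le V$, it states that
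$$\Pr\Big[\Big\|\sum_eX_e\Big\|\ge\eta\Big]\le2n\exp\Big(-\frac{\eta^2}{2V+2R\eta/3}\Big).$$
Take $X_e=\big(\frac m{|S|}\mathbf 1_{\mathrm{label}(e)\in S}-1\big)u_eu_e^\top$. Since $\sum_eu_eu_e^\top\preceq I$, we may use $R=V=Lm/|S|$. As $n\ge10$, the failure probability is at most $2ne^{-4\ell}\le1/(500m)$.

Outside the failure event, $\pm(\tilde A_S-\tilde A)\preceq\eta(\tilde A+\alpha I)$. Multiply by each eigenvalue $\omega\in[0,\lambda]$ of $WW^\top$ and use $\omega\alpha\le s$. □

The next lemma is a version of the debiasing step of Carmon et al. (2022).

**Lemma 4.** *Using seven calls to a halving routine for $Q$ in expectation, one can compute $\hat x$ with $\mathbb E\hat x=x^*$ and $\mathbb E\|\hat x-x^*\|_Q^2\le\frac1{16}\|x_0-x^*\|_Q^2$.*

*Proof.* Let $z_i$ be the result of $i$ successive calls, and put $e_0=\|x_0-x^*\|_Q$. The root mean square error of $z_i$ is at most $2^{-i}e_0$. Independently draw $J\ge0$ with $\Pr[J\ge j]=2^{-j}$, and return
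$$\hat x=z_6+\sum_{j\ge1}\mathbf 1_{J\ge j}\,2^j(z_{6+j}-z_{5+j}).$$
The $j$-th summand has root mean square norm at most $3\cdot2^{-6-j/2}e_0$. The series thus converges in mean square, and its expectation telescopes to $x^*$. The root mean square error is at most $2^{-6}(1+3/(\sqrt2-1))e_0<e_0/4$. Finally, $\mathbb E(6+J)=7$. □

**Lemma 5.** *Algorithm 1 is a halving routine for $K$ if, conditionally on the past,*
$$\mathbb E\zeta_k=0,\qquad\mathbb E\|\zeta_k\|_{Q^{-1}}^2\le\frac{\|y_k-x_0\|_K^2}{64N}.$$

*Proof.* Let $F$ be the objective, translated so that $x^*=0$ and $F(0)=0$. Then $F(x)\ge\frac12\|x\|_K^2$. Write $r_k=y_k-x_k$ and $\xi_k=\hat x_k-x_k$, with $\xi_0=0$. For every $u$ in the domain of $f$, optimality of $x_k$ gives
$$F(x_k)-F(u)\le\langle Qr_k-\zeta_k,x_k-u\rangle+\tfrac12\|r_k\|_K^2-\tfrac12\|u-y_k\|_K^2.$$
Add the case $u=0$ with weight $t_k$ and the case $u=x_{k-1}$ with weight $t_k(t_k-1)$. For $k=1$ the second weight is zero, and that case is omitted. With $p_k=w_{k-1}+(t_k-1)\xi_{k-1}$, we obtain
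$$t_k^2F(x_k)-t_k(t_k-1)F(x_{k-1})+\frac{t_k}2\|y_k\|_K^2\le t_k\langle Qr_k-\zeta_k,\,p_k-t_kr_k\rangle+\frac{t_k^2}8\|r_k\|_Q^2.\tag{4}$$

Expanding a square and using $t_k-1\le t_{k-1}$ gives
$$t_k\langle Qr_k,p_k-t_kr_k\rangle\le\tfrac12\|w_{k-1}\|_Q^2-\tfrac12\|w_{k-1}-t_kr_k\|_Q^2-\frac{t_k^2}4\|r_k\|_Q^2+t_{k-1}^2\|\xi_{k-1}\|_Q^2.$$
We have $w_k=w_{k-1}-t_kr_k+t_k\xi_k$, and $\xi_k$ is conditionally centered. Therefore
$$\mathbb E\|w_k\|_Q^2=\mathbb E\|w_{k-1}-t_kr_k\|_Q^2+t_k^2\,\mathbb E\|\xi_k\|_Q^2.$$

Let $\bar r_k$ be the value of $r_k$ when $\zeta_k=0$. Nonexpansiveness of the proximal map gives $\|r_k-\bar r_k\|_Q\le\|\zeta_k\|_{Q^{-1}}$. Both $p_k$ and $\bar r_k$ are determined before $\zeta_k$ is drawn. The term of Eqn (4) containing $\zeta_k$ thus has expectation
$$t_k^2\,\mathbb E\langle\zeta_k,r_k-\bar r_k\rangle\le\frac{t_k^2}{32N}\big(\mathbb E\|y_k\|_K^2+\|x_0\|_K^2\big).$$
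Since $t_k\le N$, the part containing $y_k$ is absorbed by the left side of Eqn (4).

Now take expectations and sum over $k$, using $F\ge0$ and $t_k(t_k-1)\le t_{k-1}^2$:
$$t_N^2\,\mathbb EF(x_N)\le\tfrac12\|x_0\|_Q^2+\frac{t_N^2}{32}\|x_0\|_K^2+\sum_{k=1}^Nt_k^2\,\mathbb E\Big[\tfrac32\|\xi_k\|_Q^2-\tfrac18\|r_k\|_Q^2\Big].$$
Lemma 4 gives $\mathbb E\|r_k\|_Q^2\ge16\,\mathbb E\|\xi_k\|_Q^2$. The last sum is therefore at most $-\frac12t_N^2\,\mathbb E\|\xi_N\|_K^2$. As $t_N^2\ge9\kappa$,
$$\mathbb E\|\hat x_N\|_K^2\le2\,\mathbb EF(x_N)+\mathbb E\|\xi_N\|_K^2\le\Big(\frac19+\frac1{16}\Big)\|x_0\|_K^2\le\frac14\|x_0\|_K^2.\qquad\square$$

Write $\operatorname{cost}(K)$ for the expected budget of the halving routine constructed for $K$. It is unchanged by scaling $K$. Also $\operatorname{cost}(I)=0$, since one proximal map solves an $I$-problem.

Suppose that $\alpha K\preceq K'\preceq\alpha\kappa K$ for some $\alpha>0$, and that products with $K$ and $K'$ each cost at most $p$. Lemma 5 with exact gradients and $Q=4K'/\alpha$ gives
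$$\operatorname{cost}(K)\le C\sqrt\kappa\,\big(p+\operatorname{cost}(K')\big).\tag{5}$$

**Lemma 6.** *Suppose $(1-\eta)H\preceq\hat H\preceq(1+\eta)H$ with $0<\eta\le1/4$. Starting from $y$, make $\lceil\log_2(1/\eta)\rceil$ halving calls on the $\hat H$-problem with $\beta=B+(\hat H-H)y$. The result $y'$ satisfies $\mathbb E\|y'-Z^*\|_H^2\le16\eta^2\|y-Z^*\|_H^2$.*

*Proof.* Let $x^+$ solve that problem exactly. Monotonicity of $\partial f$ gives
$$\|x^+-Z^*\|_{\hat H}^2\le\langle(\hat H-H)(y-Z^*),\,x^+-Z^*\rangle.$$
Hence $\|x^+-Z^*\|_H\le\frac\eta{1-\eta}\|y-Z^*\|_H$ and $\|y-x^+\|_H\le\frac1{1-\eta}\|y-Z^*\|_H$. The root mean square error of $y'$ is therefore at most
$$\frac\eta{1-\eta}\Big(1+\sqrt{\frac{1+\eta}{1-\eta}}\Big)\|y-Z^*\|_H\le4\eta\|y-Z^*\|_H.\qquad\square$$

*Proof of Proposition 3.* Put $p=\min\{m,3072g\}$, and fix an integer $b$ with $p\le b\le m$. We first show that, with probability at least $1-1/500$,
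$$\operatorname{cost}(I+P_{[b]})\le C(b+g\sqrt\lambda).\tag{6}$$

Let $S_1,\dots,S_b$ be the cyclic intervals of length $p$ in $[b]$. The average of the operators $P_{S_j}$ is $P_{[b]}$. Put $\rho=1+\lambda/d$ and $s=1+\lambda/d^2$. Apply Lemma 3 with shift $\rho$ and $\eta=1/4$. With the stated probability, every $\rho I+P_{S_j}$ lies between $\frac34(\rho I+P)$ and $\frac54(\rho I+P)$. The same then holds for their average.

**Inner level.** Let $K_1=\rho I+P_{S_1}$. Then $\rho I\preceq K_1\preceq\frac54(\rho+2\lambda)I$, and $\rho\le3\lambda$. Eqn (5) with $K'=I$ gives
$$\operatorname{cost}(K_1)\le Cp\sqrt{\lambda/\rho}.$$

**Middle level.** Let $K_2=sI+P_{[b]}$ and $Q=7K_1$. Then $4K_2\preceq Q\preceq12(\rho/s)K_2$, and $P_{S_j}\preceq Q$ for all $j$. Compute $K_2x_0$ once. For $\Delta=y_k-x_0$, estimate $P_{[b]}\Delta$ by averaging $P_{S_j}\Delta$ over $64N$ independent uniform indices $j$. Since $P_{S_j}Q^{-1}P_{S_j}\preceq P_{S_j}$, the resulting centered noise satisfies
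$$\mathbb E\|\zeta_k\|_{Q^{-1}}^2\le\frac{\langle\Delta,P_{[b]}\Delta\rangle}{64N}\le\frac{\|\Delta\|_{K_2}^2}{64N}.$$
Lemma 5 applies with $N=O(\sqrt{\rho/s})$, so
$$\operatorname{cost}(K_2)\le b+CN\big(Np+\operatorname{cost}(K_1)\big)\le b+Cp\rho/s+Cp\sqrt{\lambda/s}.$$

**Outer level.** Let $K_3=I+P_{[b]}$. Since $K_3\preceq K_2\preceq sK_3$, Eqn (5) gives
$$\operatorname{cost}(K_3)\le C\big(b\sqrt s+p\rho/\sqrt s+p\sqrt\lambda\big).$$
We have $p\ge m/d$, so $b\sqrt s\le b+m\sqrt\lambda/d\le b+p\sqrt\lambda$. Also $\rho/\sqrt s\le1+\sqrt\lambda$. This proves Eqn (6).

**Part (a).** Take $b=m$. Starting from zero, $O(\log(1/\varepsilon))$ halving calls give relative mean square error at most $\varepsilon^2/2$.

**Part (b).** Take $b=\max\{p,\lceil m/\Lambda^2\rceil\}$ and $\eta^2=96\Lambda^2e^{-\Lambda}$. For large $\Lambda$, Lemma 3 with shift $1$ shows that $\hat H=I+P_{[b]}$ satisfies the hypothesis of Lemma 6, except with probability at most $1/500$.

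One application of Lemma 6 takes $m$ rounds to compute $(\hat H-H)y$. By Eqn (6), its halving calls take at most $C(m/\Lambda+g\sqrt\lambda\,\Lambda)$ rounds in expectation. It multiplies the mean square error by at most $16\eta^2=e^{-\Lambda+O(\log\Lambda)}$. Relative mean square error $\varepsilon^2/2$ is therefore reached after at most
$$\Big(1+\frac{C\log\Lambda}\Lambda\Big)\Big(1+\frac{2\log(1/\varepsilon)}\Lambda\Big)$$
applications.

**Part (c).** For every $0<\eta<1$, a graph has a reweighted subgraph with $O(n/\eta^2)$ edges whose Laplacian lies between $1-\eta$ and $1+\eta$ times its own (Batson et al., 2012). We normalize these Laplacians with the original degrees. Charge $\lceil am/|\mathcal E|\rceil$ for an aggregation over $a\ge1$ edges. A total charge of $T$ then meets both constraints of a free solver.

Since $|\mathcal E|/m\ge n/2$, the choice $\eta=1/4$ gives an operator $P'$ whose products cost $O(1)$. Eqn (5) gives $\operatorname{cost}(I+P')\le C\sqrt\lambda$. A second use gives $\operatorname{cost}(H)\le C(m+\sqrt\lambda)$, and the argument for (a) applies.

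For $\Lambda=\log d$ sufficiently large, the choice $\eta^2=C\Lambda^2/d$ gives an operator $P''$ with at most $|\mathcal E|/\Lambda^2$ edges. Eqn (5) with $K'=I+P'$ gives $\operatorname{cost}(I+P'')\le C(m/\Lambda^2+\sqrt\lambda)$. The argument for (b) now applies with $\hat H=I+P''$.

**Worst-case budget.** In all three parts, the schedule depends on the solver's random choices and not on $B$. Condition these choices on the event that the halving calls cost at most twice their expectation. This event has probability at least $1/2$, so the mean square error at most doubles. The conditioned solver is $\varepsilon$-accurate and always respects the stated budget. □

## D PROOFS FOR COROLLARY 1

*Proof.* For the lower bounds, take logarithms in Propositions 1 and 2. The assumption $\varepsilon\le d^{-C}$ absorbs the additive constants, since $1/\tau\le d$. Note that $\log(1+\tau^{-1/2})$ has order $\log(e/\tau)$ for $\tau\le1$ and order $\tau^{-1/2}$ for $\tau\ge1$. The budgets being excluded for split solvers are $O(\Phi)$. We use Proposition 2 only for those of order at most $m\log(1/\varepsilon)/\log(1+\tau^{-1/2})$, and Proposition 1(b) for the other term. The required graphs therefore have at most $(dm\lambda/\varepsilon)^C$ nodes.

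For the general upper bound in (a), use Proposition 3(a) together with
$$\log(1+\tau^{-1/2})\le\min\{\ell,\ d/\sqrt\lambda\}.$$

Now assume $\ell\le\min\{d/m,d^{1/3}\}$, so that $g=1$. Fix a sufficiently small constant $c_0$.

- If $\tau\le c_0/\ell^2$, then $\Lambda\ge C$ and $\frac12\log(1/\tau)\le\Lambda\le\log(1/\varepsilon)$. Proposition 3(b) gives $O(\Phi)$.
- Otherwise, either $\lambda\ge c_0d^2/(2\ell^2)\ge c_0m^2/2$, or $d\le2\ell^2/c_0$. The latter forces $d$, and hence $m$, to be bounded. In both cases $m=O(\sqrt\lambda)$, and Proposition 3(a) gives $O(\Phi)$.

The upper bound in (b) follows from Proposition 3(c), using its first bound for bounded $d$ and its second otherwise.

For (c), the lower bounds above have leading constant $2$. For split solvers, $\Lambda=(1-o(1))\log(1/\tau)$ and
$$g\sqrt\lambda\,\Lambda\le\sqrt\lambda\,\Lambda+m\ell\sqrt\tau\,\Lambda=o(m).$$
Proposition 3(b) thus has the same leading constant. Proposition 3(c) gives the corresponding conclusion for free solvers. □
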